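# Importance sampling with an estimated behavior policy: a proof by comparing likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**
Importance weights are normally computed from the policy that generated the data. Hanna, Niekum and Stone (2021), building on a theorem of Henmi, Yoshida and Eguchi (2007), showed that using a maximum likelihood estimate of that policy instead cannot increase asymptotic variance. The standard proof linearizes the estimate and identifies the result as an orthogonal projection. This article derives the inequality from a cruder fact: the data are at least as likely under the fitted policy as under the true one. For finite state and action sets, the proof is one application of the Cauchy–Schwarz inequality followed by a comparison of tails. It never differentiates the policy, so it holds for every policy class that contains the behavior policy. For infinite sets, under the usual regularity conditions, a union bound takes the place of Cauchy–Schwarz.

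**Keywords** Reinforcement learning · Importance sampling · Asymptotic variance

## 1 Introduction

A reinforcement learning agent often has to evaluate one policy with data collected by another. Importance sampling does this by weighting each observation with a ratio of action probabilities. The denominator comes from the *behavior policy*, which collected the data. One might expect that estimating this denominator, when it is already known, could only add noise.

Hanna et al. (2021) showed that it can remove noise. Their *sampling error corrected* (SEC) and *regression importance sampling* (RIS) estimators fit the behavior policy to the same data that they reweight. Their main theoretical result (Theorem 1, with Corollaries 1 and 2) says that the asymptotic variance is then at most that of ordinary importance sampling. For the proof of the theorem they refer to Henmi et al. (2007).

The general proofs known to us share four steps:

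1. Expand the estimator in the policy parameters and control the remainder.
2. Expand the likelihood equation and invert the Fisher information.
3. Differentiate under the integral sign to express the coefficients as covariances.
4. Recognize the resulting expression as an orthogonal projection.

These steps compute the variance exactly, which is more than the inequality requires. The variance of a normal distribution can be read from the exponential rate at which its tails decay. It therefore suffices to bound the tails, and the bound may be loose by any polynomial factor. We obtain such a bound without any of the four steps.

The gain is largest for finite state and action sets, the standing setting of Hanna et al. There the proof takes half a page and removes their differentiability assumption. We also prove the inequality for infinite sets, where the saving is in the tools required rather than in length.

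Section 2 fixes notation. Section 3 explains the argument and states the theorem, and Sect. 4 applies it to SEC and RIS. Sections 5–8 cover earlier work, limitations, open questions and conclusions. Complete proofs are in the appendices.

## 2 Background

This section defines the two estimators and the sense in which they are compared.

### 2.1 Notation

Let $X_1,\dots,X_m$ be independent samples from a density $q$ with respect to a measure $\mu$ on a set $\mathcal X$. When $\mathcal X$ is finite, densities are probability mass functions. Unless marked otherwise, $\Pr$ and $\mathbf E$ refer to sampling from $q$.

The goal is to estimate $v:=\int pf\,d\mu$ for a density $p$ and a real function $f$. Let $\hat q$ be a density fitted (measurably) to the samples. Put $g:=pf/q$ and $\hat g:=pf/\hat q$, taking such ratios to be zero wherever $pf=0$. The two estimators are

$$\tilde v:=\frac1m\sum_{i=1}^m g(X_i),\qquad \hat v:=\frac1m\sum_{i=1}^m \hat g(X_i).$$

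**Assumption 1** (*Support and finite variance*) We have $pf=0$ wherever $q=0$, and $\sigma^2:=\operatorname{Var}(g(X_1))<\infty$.

**Assumption 2** (*Likelihood comparison*) With probability tending to one,

$$\prod_{i=1}^m\hat q(X_i)\ \ge\ \prod_{i=1}^m q(X_i).\tag{1}$$

A maximum likelihood estimate over any class containing $q$ satisfies (1) by definition.

### 2.2 Asymptotic variance

**Definition 1** (*Asymptotic variance*) If $\sqrt m(\hat v-v)$ converges in distribution to a normal law, possibly degenerate, then $\operatorname{Var_A}(\hat v)$ is the variance of that law.

The central limit theorem gives $\operatorname{Var_A}(\tilde v)=\sigma^2$. We will work with the limiting tail probability

$$T(t):=\limsup_{m\to\infty}\Pr\left(\sqrt m\,|\hat v-v|>t\right),$$

which is defined whether or not there is a limit law. If $\operatorname{Var_A}(\hat v)=\tau^2$, then $T$ agrees for large $t$ with the tail of a normal law of variance $\tau^2$, so

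$$\lim_{t\to\infty}\frac{\log T(t)}{t^2}=-\frac1{2\tau^2}.\tag{2}$$

Here and below, $\log 0=-1/0=-\infty$.

## 3 Bounding the error by comparing likelihoods

We first describe the idea informally and then state the results.

### 3.1 Comparing likelihoods in finite and infinite spaces

Suppose $\mathcal X$ is finite, and let $\bar q$ be the empirical distribution of the samples. Hanna et al. (2021, Sect. 2.4) view a sample average as an exact expectation under $\bar q$. From that viewpoint the two errors have the same form:

$$\tilde v-v=\sum_x(\bar q-q)(g-v),\qquad \hat v-v=\sum_x(\bar q-\hat q)(\hat g-v).$$

Inequality (1) says exactly that $\hat q$ is at least as close to $\bar q$ as $q$ is, in Kullback–Leibler divergence. The Cauchy–Schwarz bound on the first error therefore applies, in the limit, to the second as well. After scaling, this bound on the squared error is $\sigma^2$ times a chi-square variable. The number of degrees of freedom may be huge, but it has no effect on the exponential rate of the tail.

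When $\mathcal X$ is infinite, we use (1) to change measure instead. If the fit is $q'$, the data are at least as likely under $q'$ as under $q$. Had they been drawn from $q'$, then $\hat v$ would be an ordinary importance sampling estimate, with variance close to $\sigma^2/m$. We sum over a grid of candidates $q'$, and this again leaves the exponential rate unchanged.

### 3.2 Theoretical analysis

#### 3.2.1 The variance inequality

Finite spaces need no further assumption. For infinite spaces we use the customary conditions of parametric likelihood theory, with the true parameter placed at the origin.

**Assumption 3** (*Regular family*) There is a family of densities $q_\theta$, indexed by a subset of $\mathbb R^k$ that contains an open ball $\Theta$ centered at $0$, with the following properties.

(a) We have $q=q_0$ and $\hat q=q_{\hat\theta}$, and $\hat\theta\to0$ in probability.

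(b) Wherever $q(x)>0$, the map $\theta\mapsto q_\theta(x)$ is positive and twice differentiable on $\Theta$. Writing $g_\theta:=pf/q_\theta$, there is a function $M$ with $\mathbf E[M]<\infty$ such that, for these $x$ and all $\theta\in\Theta$,
$$\|\nabla g_\theta(x)\|\le M(x),\qquad\|\nabla^2\log q_\theta(x)\|\le M(x).$$

(c) With $s:=\nabla\log q_\theta|_{\theta=0}$, the Fisher information $I:=\mathbf E[ss^\top]$ is finite and nonsingular.

**Theorem 1** *Let Assumptions 1 and 2 hold. Suppose either that $\mathcal X$ is finite or that Assumption 3 holds. Then*

$$\limsup_{t\to\infty}\frac{\log T(t)}{t^2}\le-\frac1{2\sigma^2}.\tag{3}$$

*Consequently, whenever $\hat v$ has an asymptotic variance,*

$$\operatorname{Var_A}(\hat v)\le\operatorname{Var_A}(\tilde v).$$

**Proof** Comparing (2) with (3) gives $\tau^2\le\sigma^2$. Appendix 1 proves (3) for finite $\mathcal X$, and Appendix 2 proves it under Assumption 3. ∎

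#### 3.2.2 Existence of the asymptotic variance

The statement of Hanna et al. takes the existence of $\operatorname{Var_A}(\hat v)$ for granted. The next two propositions address this point. Neither is used to prove Theorem 1.

The first is classical. It shows that the proviso in Theorem 1 holds automatically in regular models.

**Proposition 1** *Under Assumptions 1 and 3, if $\hat\theta$ maximizes the likelihood, then $\operatorname{Var_A}(\hat v)$ exists.*

The second shows that the proviso cannot be dropped under the assumptions that Hanna et al. list, namely a twice differentiable class containing the true policy. It also shows that Definition 1 cannot be replaced there by $\lim m\operatorname{Var}(\hat v)$.

**Proposition 2** *There are a finite set $\mathcal X$, a function $f$, and a twice continuously differentiable family of positive mass functions containing $q=p$, for which the maximum likelihood fit gives*
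$$\liminf_{m\to\infty} m\operatorname{Var}(\hat v)>\sigma^2,$$
*and $\sqrt m(\hat v-v)$ has a limit law that is not normal.*

**Proof** Both propositions are proved in Appendix 3. ∎

## 4 Applying the bound to state-action and trajectory expectations

We now return to reinforcement learning. The environment has state set $\mathcal S$, action set $\mathcal A$ and finite horizon $l$, and $\pi$ is the policy to be evaluated.

For a state-action expectation, the samples are independent pairs $S\sim d_\pi$, $A\sim\pi(\cdot|S)$, where $d_\pi$ is the state distribution of $\pi$. The Monte Carlo estimator (MC) averages a function $\phi(S,A)$. SEC averages $\phi(S,A)\,\pi(A|S)/\hat\pi(A|S)$, where $\hat\pi$ maximizes the likelihood of the observed actions over a class $\Pi$.

For a trajectory expectation, the samples are independent trajectories $H$ from a behavior policy $\pi_b$ that is positive wherever $\pi$ is. Let $w_{\pi'}(H)$ be the product of the probabilities that a policy $\pi'$ gives to the actions in $H$. Ordinary importance sampling (OIS) averages $f(H)\,w_\pi(H)/w_{\pi_b}(H)$. RIS($n$) replaces $\pi_b$ by the maximum likelihood policy in a class $\Pi^n$, whose members may depend on the previous $n$ states and actions.

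**Corollary 1** *Suppose $\pi\in\Pi$ for SEC, and $\pi_b\in\Pi^n$ for RIS($n$). Suppose either that $\mathcal S$ and $\mathcal A$ are finite, or that the induced sample densities satisfy Assumptions 1 and 3. Then, for every $n$ and whenever the left sides exist,*

$$\operatorname{Var_A}(\mathrm{SEC})\le\operatorname{Var_A}(\mathrm{MC}),\qquad\operatorname{Var_A}(\mathrm{RIS}(n))\le\operatorname{Var_A}(\mathrm{OIS}).$$

**Proof** For SEC, associate with each policy $\pi'$ the density $d_\pi(s)\pi'(a|s)$. For RIS($n$), associate with $\pi'$ the law of the trajectories it generates. This law is $w_{\pi'}$ times a factor that depends only on the environment, and in infinite spaces we absorb that factor into $\mu$.

In both cases the factor that does not involve $\pi'$ cancels from the importance ratios and from (1). So the estimators are $\hat v$ and $\tilde v$, inequality (1) holds, and Theorem 1 applies. ∎

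For vector-valued functions, apply the corollary to every linear combination of the coordinates. This orders the asymptotic covariance matrices in the positive semidefinite sense.

With finite $\mathcal S$ and $\mathcal A$, the policy class may be nonsmooth or overparameterized. Exact maximization is also unnecessary: any training procedure whose output satisfies (1) is covered.

## 5 Related work

We separate earlier proofs of the inequality from the sources of our tools.

### 5.1 Proofs by linearization and projection

The variance inequality is due to Henmi et al. (2007), and its application to SEC and RIS is due to Hanna et al. (2021). Pierce (1982) described the general effect of substituting an estimate for a parameter in a statistic. Henmi and Eguchi (2004) explained the variance reduction through projected estimating functions.

Lok (2021) gives a direct derivation by stacking estimating equations. Xie et al. (2018) expand the mean squared error for contextual bandits. The closest work in reinforcement learning is that of Zhou et al. (2025), who recover the RIS inequality from a projection formula and show that the variance does not increase with the history length. These three papers assume a smooth model with a nonsingular information matrix. In return, they obtain the size of the reduction.

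### 5.2 Likelihood comparisons and tail bounds

Our tools are not new. Using only (1), instead of the likelihood equation, goes back to Wald's (1949) proof of consistency. Measuring the variance of an estimator by the decay of its tails is an idea of Bahadur (1960). The Cauchy–Schwarz step in Appendix 1 is a weighted Pinsker inequality, close to Lemma 1 of Gilardoni (2006).

Rounding an estimate to a grid of mesh $m^{-1/2}$ is a device of Le Cam (see van der Vaart 1998, Sect. 5.7). Union bounds with Hellinger affinities appear in Barron and Cover (1991). The non-normal limit in Proposition 2 arises from a model that is locally a cone, as in Chernoff (1954).

Our contribution is to combine these tools into a proof of the variance inequality. We know of no earlier proof along these lines.

## 6 Discussion of limitations

Our argument orders the two variances without saying how far apart they are. Like the proof of Hanna et al., it treats the samples as independent. For SEC, this excludes state-action pairs taken from a common trajectory.

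We claim a shorter proof only for finite spaces. For infinite spaces, Appendix 2 avoids the four steps listed in Sect. 1, but it is about as long as a fully detailed classical proof. A reader who also wants the existence of the normal limit needs Proposition 1, which uses the first two of those steps.

Hanna et al. state no integrability or nonsingularity conditions. Assumption 3 is our formulation of the usual ones, and we have not matched it against the exact conditions of Henmi et al. (2007).

## 7 Future work

Inequality (6) below holds at finite sample sizes, so it may yield confidence intervals for RIS. To be useful, these would have to depend on the size of the policy class instead of the number of possible trajectories. It would also be interesting to know which singular models on infinite spaces satisfy (3).

## 8 Conclusion

A fitted behavior policy that explains the data at least as well as the true policy cannot worsen the Gaussian decay rate of the importance sampling error, in the settings of Theorem 1. The asymptotic variance inequality for SEC and RIS follows without computing their variances.

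## Appendix 1: Proof for finite spaces

We prove (3) when $\mathcal X$ is finite and Assumptions 1 and 2 hold. Let $\bar q$ be the empirical distribution, and let $N$ be the size of the support of $q$. We use Pearson's theorem (van der Vaart 1998, Chapter 17): the statistic $m\sum_{q(x)>0}(\bar q-q)^2/q$ converges in distribution to $\chi^2_{N-1}$.

Write $D(a\|b):=\sum_x a\log(a/b)$. For numbers $a\ge0$ and $b>0$,
$$a\log\frac ab-a+b=\int_b^a\frac{a-u}{u}\,du.$$
Bounding the denominator $u$ by the endpoints and summing over $x$ gives, for mass functions $a$ and $b$ (with $0/0=0$),

$$\sum_x\frac{(a-b)^2}{\max(a,b)}\ \le\ 2D(a\|b)\ \le\ \sum_x\frac{(a-b)^2}{\min(a,b)}.\tag{4}$$

Since $\bar q\to q$ in probability, (4) and Pearson's theorem give

$$2mD(\bar q\|q)\to\chi^2_{N-1}\quad\text{in distribution.}\tag{5}$$

With probability tending to one, (1) holds and every point in the support of $q$ has been sampled. Then $D(\bar q\|\hat q)\le D(\bar q\|q)$. Also $\hat q>0$ on the support of $q$, so $\sum_x\hat q\hat g=v$. Put
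$$\hat\sigma^2:=\sum_x\max(\bar q,\hat q)\,(\hat g-v)^2.$$
By Cauchy–Schwarz and (4),

$$(\hat v-v)^2=\Big(\sum_x(\bar q-\hat q)(\hat g-v)\Big)^2\ \le\ 2\hat\sigma^2D(\bar q\|\hat q)\ \le\ 2\hat\sigma^2D(\bar q\|q).\tag{6}$$

On the same event, (4) gives $\sum_x(\bar q-\hat q)^2\le2D(\bar q\|q)$, which tends to zero. Hence $\hat q\to q$ and $\hat\sigma^2\to\sigma^2$ in probability. Now (5) and (6) give

$$T(t)\le\Pr\left(\sigma^2\chi^2_{N-1}\ge t^2\right).$$

Since $\Pr(\chi^2_{N-1}\ge u)\le e^{-u/2+O(\log u)}$ as $u\to\infty$, this proves (3). ∎

## Appendix 2: Proof for general spaces

We prove (3) under Assumptions 1–3. Define
$$L(\theta):=\prod_{i=1}^mq_\theta(X_i),\qquad V(\theta):=\frac1m\sum_{i=1}^mg_\theta(X_i),$$
so that $\hat v=V(\hat\theta)$. We need two routine lemmas, neither of which involves $\hat\theta$. The first is the central limit theorem for ordinary importance sampling with a sampler near $q$.

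**Lemma 1** *Fix $h\in\mathbb R^k$. If the samples are drawn from $q_{h/\sqrt m}$, then $\sqrt m\,(V(h/\sqrt m)-v)$ converges in distribution to $\mathcal N(0,\sigma^2)$.*

**Proof** Write $g_m:=g_{h/\sqrt m}$, and write $\mathbf E_m$ for expectation under $q_{h/\sqrt m}$. Since $g_mq_{h/\sqrt m}=gq$, we have $\mathbf E_m[g_m]=v$.

Let $A_m:=\{|g_m|\le2|g|\}$. Each $x$ lies in $A_m$ for all large $m$, and outside $A_m$ we have $|g|\le|g_m-g|\le M\|h\|/\sqrt m$. Therefore
$$\sqrt m\,\mathbf E_m\big[|g_m|;A_m^c\big]=\sqrt m\,\mathbf E\big[|g|;A_m^c\big]\le\|h\|\,\mathbf E[M;A_m^c]\to0.$$
So we may replace $g_m$ by $y_m:=g_m\mathbf 1_{A_m}$, and $v$ by $\mathbf E_m[y_m]$, which tends to $v$.

Dominated convergence, with bound $2g^2$, gives $\mathbf E_m[y_m^2]=\mathbf E[gy_m]\to\mathbf E[g^2]$. It also gives $\mathbf E_m[y_m^2;|y_m|>\epsilon\sqrt m]\to0$ for each $\epsilon>0$. Thus the variances converge to $\sigma^2$ and Lindeberg's condition holds, so the Lindeberg–Feller central limit theorem applies. ∎

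**Lemma 2** *After shrinking $\Theta$, there is $c>0$ such that $\rho(\theta):=\int\sqrt{q\,q_\theta}\,d\mu\le e^{-c\|\theta\|^2}$ on $\Theta$.*

**Proof** We have $2-2\rho(\theta)=\int(\sqrt{q_\theta}-\sqrt q)^2d\mu$. If $\theta_j\to0$ and $\theta_j/\|\theta_j\|\to u$, Fatou's lemma gives
$$\liminf_j\frac{2-2\rho(\theta_j)}{\|\theta_j\|^2}\ge\frac{u^\top Iu}4>0.$$
By compactness of the unit sphere, $\rho(\theta)\le1-c\|\theta\|^2$ near $0$ for some $c>0$. ∎

**Proof of (3)** Put $K:=1+\mathbf E[M]$ and $C:=kK$, and fix $t>0$. For $h\in\mathbb Z^k$ with $h/\sqrt m\in\Theta$, define the event
$$E_h:=\Big\{L(0)\le e^CL(h/\sqrt m)\ \text{ and }\ \sqrt m\,|V(h/\sqrt m)-v|>t\Big\}.$$

*Rounding.* With probability tending to one, (1) holds, $\frac1m\sum_iM(X_i)\le K$, and $\Theta$ contains the closed ball of radius $\sqrt{k/m}$ about $\hat\theta$. On this event, $\|\nabla^2\log L\|\le mK$ and $\|\nabla V\|\le K$ throughout $\Theta$.

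Round each coordinate of $\hat\theta$ to a multiple of $1/\sqrt m$, upward if the corresponding partial derivative of $\log L$ at $\hat\theta$ is positive and downward otherwise. The result $\theta'$ satisfies $\|\theta'-\hat\theta\|^2\le k/m$ and $\nabla\log L(\hat\theta)^\top(\theta'-\hat\theta)\ge0$. The two derivative bounds then give
$$\log L(\theta')\ge\log L(\hat\theta)-C\ge\log L(0)-C,\qquad\sqrt m\,|V(\theta')-\hat v|\le C.$$
Hence

$$\Pr\left(\sqrt m\,|\hat v-v|>t+C\right)\le o(1)+\sum_h\Pr(E_h).\tag{7}$$

*Changing measure.* On $E_h$, the joint density $L(0)$ is at most $e^CL(h/\sqrt m)$, and so it is also at most $e^C\sqrt{L(0)L(h/\sqrt m)}$. Integrating both bounds over $E_h$ and using Lemma 2,
$$\Pr(E_h)\le e^C\min\Big\{\Pr\nolimits_{h/\sqrt m}\big(\sqrt m\,|V(h/\sqrt m)-v|>t\big),\ e^{-c\|h\|^2}\Big\},$$
where $\Pr_\theta$ denotes sampling from $q_\theta$.

*Summing.* By Lemma 1, the first entry of the minimum tends to $\alpha(t):=\Pr(|\sigma Z|>t)$, where $Z$ is standard normal. The second entry is summable over $\mathbb Z^k$ and does not depend on $m$. Dominated convergence in (7) gives, for every $\epsilon\in(0,1)$,
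$$T(t+C)\le e^C\sum_{h\in\mathbb Z^k}\min\big\{\alpha(t),e^{-c\|h\|^2}\big\}\le\alpha(t)^{1-\epsilon}\;e^C\sum_{h\in\mathbb Z^k}e^{-\epsilon c\|h\|^2}.$$
The last sum is finite and does not depend on $t$. So the left side of (3) is at most $-(1-\epsilon)/(2\sigma^2)$. Let $\epsilon\to0$. ∎

## Appendix 3: Existence of the asymptotic variance

This appendix proves the two supplementary results of Sect. 3.2.2. A bar denotes a sample average.

**Proof of Proposition 1** This is the standard linearization argument. Let $J:=-\mathbf E[\nabla^2\log q_\theta|_{\theta=0}]$. Taylor's theorem with dominated convergence, Jensen's inequality and Lemma 2 give
$$\theta^\top\mathbf E[s]-\tfrac12\theta^\top J\theta+o(\|\theta\|^2)=\mathbf E\Big[\log\frac{q_\theta}q\Big]\le2\log\rho(\theta)\le-2c\|\theta\|^2.$$
So $\mathbf E[s]=0$ and $J$ is positive definite.

Let $\psi_\theta$ be either $g_\theta$ or $\nabla\log q_\theta$. The quantity
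$$\sup_{0<\|\theta\|\le\delta}\frac{\|\psi_\theta-\psi_0-\nabla\psi_0\,\theta\|}{\|\theta\|}$$
is at most $2M$ and tends to zero pointwise as $\delta\to0$, so its expectation tends to zero. The gradient of $\log L$ vanishes at $\hat\theta$ with probability tending to one. With $a:=\mathbf E[\nabla g_\theta|_{\theta=0}]$, the law of large numbers therefore gives
$$0=\bar s-J\hat\theta+o_P(\|\hat\theta\|),\qquad\hat v=\tilde v+a^\top\hat\theta+o_P(\|\hat\theta\|).$$
Since $\bar s=O_P(m^{-1/2})$, it follows that $\hat v=\tilde v+a^\top J^{-1}\bar s+o_P(m^{-1/2})$. The central limit theorem completes the proof. ∎

**Proof of Proposition 2** Let $\mathcal X=\{-1,1\}^{r+1}$, with points $x=(y,u_1,\dots,u_r)$. These can be regarded as the actions of a bandit. Under $q$, let $Y$ be uniform. Given $Y$, let the $U_j$ be independent, each equal to $Y$ with probability $3/4$. Take $p=q$ and $f(x)=y$, so that $v=0$ and $\sigma^2=1$.

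For $j=1,\dots,r$ and $\theta\in[j-1,j]$, define
$$q_\theta(x):=q(x)\left(1+\tfrac12\sin^3(2\pi\theta)\,u_j\right),$$
and set $q_\theta:=q$ for all other real $\theta$. This family is twice continuously differentiable. Its members are the mass functions $q(x)(1+bu_j)$ with $|b|\le1/2$.

With probability tending to one, $|\bar U_j|\le1/2$ for all $j$. For fixed $j$, the likelihood is then largest at $b=\bar U_j$, and its maximum is an increasing function of $|\bar U_j|$. The fit therefore selects an index $j^*$ that maximizes $|\bar U_j|$, and
$$\hat v=\frac{\bar Y-\bar U_{j^*}\,\overline{YU_{j^*}}}{1-\bar U_{j^*}^2}.$$

Each $\overline{YU_j}$ tends to $1/2$. The vector $\sqrt m(\bar Y,\bar U_1,\dots,\bar U_r)$ converges in distribution to $(Z_0,G_1,\dots,G_r)$, where $G_j=\frac12Z_0+\frac{\sqrt3}2Z_j$ and $Z_0,\dots,Z_r$ are independent standard normals. Ties among the $|G_j|$ have probability zero. By the continuous mapping theorem, $\sqrt m\,\hat v$ converges in distribution to $W:=Z_0-\frac12G^*$, where $G^*$ is the $G_j$ of largest absolute value.

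By symmetry, $\mathbf E[W]=0$. Moreover
$$|W|\ge\tfrac{\sqrt3}4\max_{1\le j\le r}|Z_j|-\tfrac54|Z_0|,$$
so $\operatorname{Var}(W)\to\infty$ as $r\to\infty$. Fix $r$ with $\operatorname{Var}(W)>1$. By Theorem 1, $W$ is not normal.

Finally, a variance is half the expected squared difference of two independent copies. Fatou's lemma for convergence in distribution therefore gives $\liminf_m m\operatorname{Var}(\hat v)\ge\operatorname{Var}(W)>\sigma^2$. ∎
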